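\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ACT}{\mathrm{ACTIVE}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Regret Analysis for Non-Stationary A/B Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two versions of a system are compared on live traffic, the better one
may change during the test. Mu\~noz Medina, Vassilvitskii and Yin designed
the \emph{Follow-The-Best-Interval} algorithm, FTBI, for this situation. They
bounded its regret by $O(N^2\log^3T/\Delta^3)$ over $T$ rounds with $N$
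stationary segments and reward gap $\Delta$.

We give a short, self-contained proof of their theorem, which also yields the
stronger bound $O(N^2\log^2T/\Delta)$. It rests on two observations: the
weights of the worse version drift downward whatever the algorithm does, and
a weight of the better version can move only while some weight of the worse
version is at least as large. A separate example shows that the exponent of
$N$ cannot be lowered.
\end{abstract}

\section{Introduction}

An A/B test need not have a single winner. One version of a service may do
better under heavy load and the other under light load, and the load may
change without warning. An agent running such a test has to revise its choice
as it goes. The Follow-The-Best-Interval (FTBI) algorithm of Mu\~noz Medina,
Vassilvitskii and Yin~\cite{mvy} does so by a plain rule. It looks back over
a few windows of different lengths, and picks the version that it most
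regrets not having used in one of them.

The rule fits on one line, but the proof of its guarantee takes several pages
of case analysis. Our contribution is to replace that analysis with one
induction and one exponential moment estimate. The algorithm and the
assumptions are unchanged, and the bound improves by a factor of
$\log T/\Delta^2$.

The rest of this section describes the result and its relation to earlier
work. Sections~\ref{sec:setup} and~\ref{sec:algorithm} recall the model and
the algorithm. Section~\ref{sec:analysis} derives the regret bound from three
lemmas, which are proved in the Appendix. Section~\ref{sec:example}, on which
nothing else depends, gives a lower bound.

\subsection{Expert Learning}

In the language of online learning, the two versions are \emph{experts}. A
player follows one of them in each round and then sees the rewards of both.
Time is divided into $N$ segments, hidden from the player. Within a segment
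the rewards are i.i.d., and one expert is better than the other by at least
$\Delta$ on average. The player's \emph{regret} is the expected reward lost
by not always following the better expert of the current segment.

The main theorem of~\cite{mvy} says that FTBI has regret at most
$CN^2\log^3T/\Delta^3$ for a universal constant $C$. We prove the bound
$10N^2\log_2^2T/\Delta$ (Theorem~\ref{thm:main}).

\subsection{Related work}

Competing with a changing expert goes back to Herbster and
Warmuth~\cite{hw}, and regret on all subintervals to Hazan and
Seshadhri~\cite{hs}. In our setting, the time-varying form of Luo and
Schapire's AdaNormalHedge~\cite{ls} has regret $O(N\log T/\Delta)$ up to
doubly logarithmic terms. That result concerns a different algorithm, and
Theorem~\ref{thm:lower} shows that it does not carry over to FTBI.

The closest work is~\cite{mvy}, which contains the only earlier analysis of
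FTBI that we know of. We keep its outer plan: bound the growth of the largest
weight, and then sum over the geometric covering of Daniely, Gonen and
Shalev-Shwartz~\cite{dgs}. The difficulty lies in the growth bound. The proof
in~\cite{mvy} works on one covering interval at a time. It separates three
cases according to the initial weights, and uses stopping times and
Hoeffding's inequality to track when the better expert takes the lead and
whether a newly started interval can take it back. The largest weight is
found to grow by $O(\log T/\Delta^3)$ in expectation per covering interval.
Our argument does not need the better expert ever to take or keep the lead,
so these cases and stopping times disappear. It gives growth
$O(\log T/\Delta)$ per segment.

The tools we use are classical. Exponential supermartingales are the standard
way to control sums with negative drift (see Kingman~\cite{kingman}), and
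bounding a maximum by a sum of exponentials is a textbook device~\cite{blm}.
Our induction is akin to the fact that Follow-The-Leader (FTL) accumulates
regret only when the leader changes. Our lower bound begins with the usual
bad sequence for FTL. Both the fact and the sequence can be found in de Rooij
et al.~\cite{regk}.

\section{Setup}\label{sec:setup}

We use the model of~\cite{mvy}. Fix a horizon $T\ge2$, so that $\log T>0$,
and write $[T]=\{1,\dots,T\}$. All intervals consist of integers. Fixed times
$0=\tau_0<\tau_1<\dots<\tau_N=T$ cut $[T]$ into \emph{segments}
$\T_i=[\tau_{i-1}+1,\tau_i]$. In round $t$ the player picks $x_t\in\{1,2\}$,
observes $r_t=(r_t(1),r_t(2))\in[0,1]^2$, and earns $r_t(x_t)$. The vectors
$r_t$ are independent, and identically distributed within each segment. The
two coordinates of a vector may be dependent.

Let $\mu_i(k)$ be the mean reward of expert $k$ on $\T_i$. Write $k_i^*$ for
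the better expert on $\T_i$ and $b_i$ for the worse one. As in~\cite{mvy},
the gap
\[
\Delta:=\min_{i\in[N]}\big(\mu_i(k_i^*)-\mu_i(b_i)\big)
\]
is assumed positive. Thus $0<\Delta\le1$.

\begin{definition}
The shifting pseudo-regret of the player is
\[
R_T:=\E\Big[\sum_{i=1}^N\sum_{t\in\T_i}\big(r_t(k_i^*)-r_t(x_t)\big)\Big].
\]
\end{definition}

\section{Follow-The-Best-Interval}\label{sec:algorithm}

The algorithm of~\cite{mvy} works with the dyadic intervals
\[
\I=\big\{[j2^n,(j+1)2^n-1]: n\ge0,\ j\ge1\big\},
\qquad \ACT(t)=\{I\in\I:t\in I\}.
\]
The \emph{weight} of expert $k$ on $I\in\I$ after round $t\ge0$ is
\begin{equation}\label{eq:weight}
W_t(k,I)=\sum_{s\in I,\ s\le t}\big(r_s(k)-r_s(x_s)\big).
\end{equation}
It is zero before $I$ starts and constant after $I$ ends. In round $t$, FTBI
selects
\begin{equation}\label{eq:rule}
(x_t,I_t)\in\argmax_{k\in\{1,2\},\ I\in\ACT(t)}W_{t-1}(k,I)
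\end{equation}
and follows $x_t$. Ties may be broken by any rule that uses the past and
independent randomness. Note from~\eqref{eq:weight} that \emph{the weights of
an expert do not change in a round in which that expert is followed}.

\section{Analysis}\label{sec:analysis}

Our main result is the following guarantee.

\begin{theorem}\label{thm:main}
The shifting pseudo-regret of FTBI satisfies
\[
R_T\le N(N+1)\log_2(2T)\Big(1+\frac{2\ln T}{\Delta}\Big)
\le\frac{10}{\Delta}N^2\log_2^2T.
\]
\end{theorem}

Since $\Delta\le1$ and $\log_2T\ge1$, it follows that
$R_T\le10N^2\log_2^3T/\Delta^3$, which is Theorem~1 of~\cite{mvy}.

\subsection{Proof of the Regret Bound}

The regret on a dyadic interval inside a segment is one of the algorithm's
own weights. We therefore cut each segment into such intervals, as
in~\cite{dgs,mvy}.

\begin{lemma}[Geometric Covering]\label{lem:cover}
Each segment can be partitioned into at most $2\log_2(2T)$ members of $\I$.
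\end{lemma}

To bound the weights we use a single random variable, the largest regret on
any interval against the \emph{worse} expert. Put
\[
Y_t:=r_t(b_i)-r_t(x_t)\quad\text{for }t\in\T_i,
\qquad\qquad
Z:=\max_{J}\sum_{t\in J}Y_t,
\]
where $J$ ranges over all intervals in $[T]$. The empty interval is included,
so $Z\ge0$.

\begin{lemma}\label{lem:weights}
For every realization of the rewards and every $0\le i\le N$,
\[
W_t(k,I)\le i(Z+1)\qquad\text{for all }t\le\tau_i,\ k\in\{1,2\},\ I\in\I.
\]
\end{lemma}

\begin{lemma}\label{lem:drift}
$\E[Z]\le 2\ln T/\Delta$.
\end{lemma}

The reasons are as follows. During a segment, the weights of the worse expert
rise by at most $Z$. A weight of the better expert moves only when one of
those weights is at least as large, so it can pass their bound by at most
one. Finally, $Z$ is small because, given the past, $Y_t$ either vanishes or
has mean at most $-\Delta$. Full proofs are in the Appendix.

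We now deduce Theorem~\ref{thm:main}. Let $\mathcal C_i$ be the partition of
$\T_i$ given by Lemma~\ref{lem:cover}. By~\eqref{eq:weight} and
Lemma~\ref{lem:weights},
\[
\sum_{t\in\T_i}\big(r_t(k_i^*)-r_t(x_t)\big)
=\sum_{I\in\mathcal C_i}W_{\tau_i}(k_i^*,I)
\le2\log_2(2T)\cdot i\,(Z+1).
\]
Summing over $i$, taking expectations and applying Lemma~\ref{lem:drift}
gives the first inequality of the theorem. The second follows from
$N(N+1)\le2N^2$, $\log_2(2T)\le2\log_2T$ and
$1+2\ln T/\Delta\le\frac52\log_2T/\Delta$.\qed

\section{A Hard Example}\label{sec:example}

The authors of~\cite{mvy} saw no quadratic dependence on $N$ in their
experiments, and proposed sharpening their bound. Theorem~\ref{thm:main} does
so in $\Delta$ and $T$. In the worst case, however, the quadratic dependence
is real.

\begin{theorem}\label{thm:lower}
Fix any tie-breaking rule, and let $m\ge2$ be a power of two. There is an
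instance with $T=4m^2-1$, $N=4m+1$ and $\Delta=1/2$ on which FTBI has
$R_T\ge m^2/2\ge N^2/50$.
\end{theorem}

Thus, even for a constant gap, FTBI satisfies no general bound of the form
$N^{2-\varepsilon}\,\mathrm{polylog}(T)$ with $\varepsilon>0$. The instance
first uses short segments to push one weight up to $m$, after which FTBI
ignores every change that lasts $m-1$ rounds. The proof is in
Appendix~\ref{app:lower}.

\section{Conclusion}

Measuring regret against the worse expert gives a short proof of the
guarantee for FTBI and improves it to $O(N^2\log^2T/\Delta)$. Like the theorem
of~\cite{mvy}, ours is for two experts. With three or more, a suboptimal
expert can gain weight while an even worse one is followed, and the drift
argument no longer applies as it stands. We leave that case open.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:cover}}

This is the standard dyadic decomposition. Two members of $\I$ are nested or
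disjoint, and $\I$ contains every singleton of $[T]$. Hence the members of
$\I$ that are maximal among those inside $\T_i$ partition $\T_i$. No three of
them have the same length. Otherwise both neighbors of that length of the
middle one would lie in $\T_i$, and joining it to one of them would give a
larger member of $\I$ inside $\T_i$. There are at most $\log_2(2T)$ possible
lengths.\qed

\section{Proof of Lemma~\ref{lem:weights}}

We use induction on $i$. All weights are zero at time $\tau_0=0$. Suppose that
all weights up to time $\tau_{i-1}$ are at most $M:=(i-1)(Z+1)$. For the worse
expert, every $I\in\I$ and $\tau_{i-1}\le t\le\tau_i$, we have
\begin{equation}\label{eq:worse}
W_t(b_i,I)=W_{\tau_{i-1}}(b_i,I)+\sum_{s\in I\cap[\tau_{i-1}+1,\,t]}Y_s
\le M+Z.
\end{equation}
A weight of the better expert enters $\T_i$ with value at most $M$. If it
changes in round $t\in\T_i$, then its interval $I$ is active and $x_t=b_i$. In
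that case \eqref{eq:rule} and \eqref{eq:worse} give
\[
W_t(k_i^*,I)\le W_{t-1}(k_i^*,I)+1\le W_{t-1}(b_i,I_t)+1\le M+Z+1.
\]
So no weight exceeds $M+Z+1=i(Z+1)$ up to time $\tau_i$.\qed

\section{Proof of Lemma~\ref{lem:drift}}

Let $t\in\T_i$, and let $\cF_{t-1}$ be generated by $r_1,\dots,r_{t-1}$ and
$x_1,\dots,x_t$, so that $r_t$ is independent of $\cF_{t-1}$. We claim that
$\E[e^{\Delta Y_t}\mid\cF_{t-1}]\le1$. If $x_t=b_i$, then $Y_t=0$. If
$x_t=k_i^*$, then $|Y_t|\le1$ and $\E[Y_t\mid\cF_{t-1}]\le-\Delta$. Since
$e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\E[e^{\Delta Y_t}\mid\cF_{t-1}]\le1-\Delta^2+\Delta^2=1.
\]
By successive conditioning, $\E[\exp(\Delta\sum_{t\in J}Y_t)]\le1$ for each
interval $J\subseteq[T]$. There are $1+T(T+1)/2\le T^2$ such intervals,
counting the empty one. Jensen's inequality now gives
\[
e^{\Delta\E[Z]}\le\E[e^{\Delta Z}]
\le\sum_J\E\Big[\exp\Big(\Delta\sum_{t\in J}Y_t\Big)\Big]\le T^2,
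\]
and the lemma follows by taking logarithms.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The rewards will be deterministic, so no round has negative regret. Let
$H=[2m^2,4m^2-1]\in\I$. Every member of $\I$ that meets $H$ is contained in
$H$. The rounds before $H$ form one segment, with reward vector $(1,0)$. In
the first round of $H$, some expert $u$ is followed with probability at least
$1/2$. Call the other expert $v$, and from now on list rewards and weights in
the order $(u,v)$. We define the rewards on $H$ in two phases, and show that
the regret is at least $m^2$ whenever FTBI starts $H$ with $u$.

The first phase has $2m$ segments of one round each, with rewards
\[
(0,\tfrac12),\ (1,0),\ (0,1),\ (1,0),\ \dots,\ (0,1),\ (1,0).
\]
As long as FTBI has earned nothing in $H$, all weight increments in $H$ are
nonnegative. Each expert then has its largest active weight on $H$, so FTBI
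follows the leader on $H$. By induction, it earns nothing in this phase, and
the weights on $H$ are successively
\[
(0,\tfrac12),\ (1,\tfrac12),\ (1,\tfrac32),\ \dots,\ (m,m-\tfrac12).
\]
The regret in this phase is $2m-\frac12$.

The second phase repeats the following pair of segments $m$ times: $m-1$
rounds of $(1,0)$, then $m-1$ rounds of $(0,1)$. This fills $H$ exactly. As
long as FTBI follows $u$, the weight of $u$ on $H$ stays at $m$. The partial
sums of $r_t(v)-r_t(u)$ from the start of the phase lie in $[-(m-1),0]$. Hence
the weight of $v$ is at most $m-\frac12$ on an active interval that started in
the first phase, and at most $m-1$ on one that started in the second. By
induction, FTBI follows $u$ throughout, and its regret in this phase is
$m(m-1)$.

The two phases together cost at least $m^2$, so $R_T\ge m^2/2$. The instance
has gap $1/2$ and $N=4m+1\le5m$ segments, which gives $R_T\ge N^2/50$.\qed

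\end{document}
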